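# Allocations Are Polynomially Slower than Prices in Distributed Optimization with Coupling Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast a network can solve a separable convex program with $S$ coupling constraints when each node repeatedly solves a relaxed local problem for a given resource allocation. This is the local step of primal decomposition and of the RSDD algorithm. On polynomially scaled problems, a method that sends prices needs only $O(S\log S)$ rounds. We prove that no method that sends allocations can match this. Randomized methods need $\Omega(S^{4/3}/\log^{1/3}S)$ rounds, and deterministic methods need $\Omega((S/\log S)^{5/3})$ rounds, even on linear programs. Both bounds hold with free communication, unlimited computation, and an optimal multiplier known in advance.

## 1. Introduction

Many network problems ask a set of agents to minimize a sum of private costs while sharing $S$ resources. Two ways of coordinating the agents go back to the 1960s. In dual decomposition (Dantzig and Wolfe, 1960), agents receive prices and answer with their resource usage. In primal decomposition (Kornai and Lipták, 1965; Geoffrion, 1970), they receive allocations and answer with multipliers.

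Notarnicola and Notarstefano (2017, 2020) turned the second approach into a peer-to-peer algorithm, RSDD, by relaxing the local problems so that every allocation is admissible. Camisa et al. (2021) extended it to random time-varying graphs. These schemes update the allocations by subgradient steps and have sublinear rates. It is natural to ask whether a better update would make them as fast as the best price-based methods.

With prices, cutting planes and primal recovery (Nemirovski et al., 2010) need $\tilde O(S)$ rounds, where $\tilde O$ hides logarithms of the problem scale and accuracy. With allocations, the method of Dong et al. (2022), refined by Ghadiri et al. (2024), needs only $\tilde O(S)$ local solves per node on average, but it performs them one at a time. This leaves open whether all nodes can work simultaneously and finish in $\tilde O(S)$ rounds. The lower bounds known to us do not exclude it. Those of Nemirovski and Yudin (1983) are linear in $S$ up to logarithms, and those of Yarmoshik et al. (2025) are stated in terms of condition numbers.

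The main contribution of this paper is a negative answer. On problems whose size and data are polynomial in $S$, the numbers of rounds are as follows.

| Method | Rounds |
|---|---|
| prices | $O(S\log S)$, Proposition 2.3 |
| allocations, randomized | $\Omega(S^{4/3}/\log^{1/3}S)$, Theorem 4.3 |
| allocations, deterministic | $\Omega((S/\log S)^{5/3})$, Theorem 5.4 |

The lower bounds apply to every update rule on every graph. They do not meet the upper bound $\tilde O(S^2)$ given below, and the exact exponents remain open.

The proofs borrow several known ideas:

- Hidden random directions come from Nemirovski (1994), and walls that shield them from Bubeck et al. (2019).
- Chains spread over several machines appear in Arjevani and Shamir (2015) and Woodworth and Srebro (2016).
- The deterministic proof uses a resisting oracle, together with the gap between inner and outer approximations exploited by Bárány and Füredi (1987).

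The new ingredient is to hide each slow node in a large pool, while a second node ties its activity level to the signal it receives. This gives a long chain in which every link costs $\tilde\Omega(S)$ rounds.

Section 2 gives the set-up and preliminaries. Section 3 reduces the question to subgradient queries and explains why a simple chain fails. Sections 4 and 5 prove the randomized and the deterministic bound.

## 2. Distributed Optimization Set-up and Preliminaries

We write $|\cdot|$ for the Euclidean norm, and $[j=1]$ equals one if $j=1$ and zero otherwise. In the lower bounds, $S$ is larger than an absolute constant.

### 2.1 Distributed optimization set-up

Consider the problem
$$
\min_{x_1,\dots,x_N}\ \sum_{i=1}^N f_i(x_i)\quad\text{subj. to}\quad x_i\in X_i,\quad \sum_{i=1}^N g_i(x_i)\preceq 0, \tag{1}
$$
where each $g_i$ takes values in $\mathbb R^S$.

**Assumption 2.1.** The functions $f_i$ and the components of $g_i$ are convex, the sets $X_i$ are nonempty, compact and convex, and Slater's condition holds. A number $M>\|\mu^\star\|_\infty$ is given, where $\mu^\star$ is an optimal multiplier of (1).

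Let $f^\star$ be the optimal cost, and let $q_i(\mu)=\min_{x_i\in X_i}\{f_i(x_i)+\mu^\top g_i(x_i)\}$. The relaxed local problem for an allocation $y_i\in\mathbb R^S$ is
$$
p_i(y_i)=\min_{x_i\in X_i,\ \rho_i\succeq 0}\ f_i(x_i)+M\mathbf 1^\top\rho_i\quad\text{subj. to}\quad g_i(x_i)\preceq y_i+\rho_i. \tag{2}
$$
RSDD solves (2) at each iteration, with $y_i=\sum_{j\in\mathcal N_i}(\lambda_{ji}-\lambda_{ij})$.

**Definition 2.2.** In each round, an *allocation method* chooses arbitrary vectors $y_1,\dots,y_N$. Each node returns a primal-dual optimal pair of (2), together with $f_i(x_i)$ and $g_i(x_i)$. If there are several pairs, the one returned is a function of $y_i$ fixed by the instance.

The method knows $M$, $X_i$ and $g_i$, but learns about $f_i$ only through the replies. Its choices may depend on all earlier replies of all nodes and, if it is randomized, on a random seed. At the end it outputs arbitrary points $x_i\in X_i$.

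A *price method* is defined in the same way, except that it chooses $\mu\succeq0$ and each node returns a minimizer in the definition of $q_i(\mu)$.

Since all replies are pooled, the definition covers every communication graph. The error of an output is
$$
e(x)=\sum_i f_i(x_i)+M\mathbf 1^\top\Big[\sum_i g_i(x_i)\Big]_+-f^\star\ \ge 0 .
$$
For an RSDD iterate, $e(x)$ is at most $\sum_i(f_i(x_i)+M\mathbf 1^\top\rho_i)-f^\star$, the quantity that Notarnicola and Notarstefano show tends to zero.

### 2.2 Preliminaries on duality

The following upper bounds are standard. We include the proof to fix the comparison.

**Proposition 2.3.** Let Assumption 2.1 hold, let $\|g_i\|_\infty\le R$ on $X_i$, and put $\Gamma=\ln(2+NSMR/\varepsilon)$. Error at most $\varepsilon$ is reached by a deterministic price method in $O(S\Gamma)$ rounds, and by a deterministic allocation method in $O(S^2\Gamma^2)$ rounds.

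*Proof.* Let $L$ be the Lagrangian of (1), and start from the box $D=[0,M]^S$. At step $t$, let $\mu^t$ be the centroid of the remaining set, and obtain $x^t$ with $L(x^t,\mu^t)\le\sum_iq_i(\mu^t)+\varepsilon/2$. If $\sum_i g_i(x_i^t)=0$, output $x^t$. Otherwise discard all $\mu$ with $L(x^t,\mu)<L(x^t,\mu^t)$. A cut through the centroid leaves at most a fraction $1-1/\mathrm e$ of the volume (Grünbaum, 1960).

Let $\hat\mu$ maximize $\min_tL(x^t,\cdot)$ on $D$, and put $\theta=\min\{1,\varepsilon/(2NSMR)\}$. After $O(S\Gamma)$ steps, some point of $\hat\mu+\theta(D-\hat\mu)$ has been discarded. Hence $\min_tL(x^t,\hat\mu)\le f^\star+\varepsilon$. By the minimax theorem and convexity, a convex combination $\bar x$ of the $x^t$ has $\max_{\mu\in D}L(\bar x,\mu)\le f^\star+\varepsilon$, that is, $e(\bar x)\le\varepsilon$.

A price method obtains $x^t$ in one round. For an allocation method, note that for $\mu\in D$,
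$$
q_i(\mu)=\min_{y\in[-R,R]^S}\{p_i(y)+\mu^\top y\}.
$$
The solution of (2) at $y$ satisfies $f_i(x_i)+\mu^\top g_i(x_i)\le p_i(y)+\mu^\top y$, and its multiplier $\mu_i\in D$ gives the subgradient $\mu-\mu_i$. Running the centroid method at all nodes in parallel thus yields $x^t$ in $O(S\Gamma)$ rounds. $\square$

### 2.3 Preliminaries on random vectors

A *random sign vector* in an $r$-dimensional subspace is $r^{-1/2}\sum_{l}\pm e_l$, where $(e_l)$ is an orthonormal basis of the subspace and the signs are independent and fair.

**Lemma 2.4.** Fix a vector $x$ and coefficients $\alpha=(\alpha_h)$. Draw $v_1,v_2,\dots$ successively, each as a random sign vector in a subspace of dimension at least $r$ that may depend on the past. Then, for $t>0$,
$$
\Pr\Big(\sum_h\alpha_h\langle v_h,x\rangle>t\,|\alpha|\,|x|\Big)\le \mathrm e^{-rt^2/2}.
$$

*Proof.* Since $\cosh s\le \mathrm e^{s^2/2}$, the conditional expectation of $\mathrm e^{\lambda\langle v_h,x\rangle}$ is at most $\mathrm e^{\lambda^2|x|^2/(2r)}$. Multiply these bounds and apply Markov's inequality. $\square$

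**Lemma 2.5.** Let $K=S^3$ and $nw^2\ge40\ln S$, with $w>0$. There are unit vectors $c_1,\dots,c_K\in\mathbb R^n$ such that:

1. $|\langle c_i,c_{i'}\rangle|\le w$ for $i\ne i'$;
2. for each $c\in\mathbb R^n$, fewer than $n$ indices satisfy $\langle c_i,c\rangle>w|c|$.

*Proof.* Take independent random sign vectors. The first property fails with probability at most $K^2S^{-20}$.

If the second fails, some $n$ of the vectors have a sum of norm greater than $wn$. This sum has inner product greater than $wn/2$ with some point of a fixed $\frac12$-net of the sphere, of size at most $5^n$. By Lemma 2.4, this has probability at most $(5K)^n\mathrm e^{-n^2w^2/8}\le(5/S^2)^n$. $\square$

We call the vectors $c_i$ *coupons*. They are public.

## 3. Towards a Hard Instance

### 3.1 Reduction to subgradient queries

We describe each node $\nu$ by a variable $\xi_\nu$, a public affine *usage map* $A_\nu$ into $\mathbb R^S$, and a convex cost $\Phi_\nu\ge0$. We require three properties.

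- **(N1)** Each coordinate of $\xi_\nu$ appears, up to a sign and an additive constant, as a coordinate of $A_\nu(\xi_\nu)$. Each column of the linear part of $A_\nu$ has $\ell_1$-norm at most $1+\sqrt S$.
- **(N2)** The subgradients of $\Phi_\nu$ have entries in $[-S,S]$.
- **(N3)** There are $\xi^\star_\nu$ with $\Phi_\nu(\xi_\nu^\star)=0$, $\sum_\nu A_\nu(\xi_\nu^\star)=0$ and $\|A_\nu(\xi^\star_\nu)\|_\infty\le S^2$.

Let $\xi_\nu(x)$ be the variable read from $x\in\mathbb R^S$ as in (N1). Define an instance of (1) by $M=S^2$, $X_\nu=[-S^2,S^2]^S$, $g_\nu(x)=x$ and
$$
f_\nu(x)=P_\nu(x)-\tfrac M2\mathbf 1^\top x,\qquad P_\nu(x)=\Phi_\nu(\xi_\nu(x))+S\,\|x-A_\nu(\xi_\nu(x))\|_1 .
$$

**Lemma 3.1.**

(a) This instance satisfies Assumption 2.1, with $f^\star=0$ and $\mu^\star=\frac M2\mathbf 1$.

(b) A reply to (2) can be computed, by a public rule, from the value and one subgradient of $\Phi_\nu$ at a single point determined by $y_\nu$.

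(c) Let $x$ be an output and put $\xi_\nu=\xi_\nu(x_\nu)$. If some $\pi$ with $\|\pi\|_\infty\le S$ satisfies
$$
\sum_\nu\pi^\top A_\nu(\xi_\nu)\le6\sum_\nu\Phi_\nu(\xi_\nu)-\tfrac12, \tag{3}
$$
then $e(x)\ge1/12$.

*Proof.* (a) The points $-S^2\mathbf 1$ satisfy Slater's condition. The points $A_\nu(\xi_\nu^\star)$ are feasible with cost zero, and $q_\nu(\frac M2\mathbf 1)=\min P_\nu=0$.

(b) Let $x$ be the projection of $y=y_\nu$ onto $X_\nu$, and let $\rho=[x-y]_+$. A subgradient of $\Phi_\nu$ at $\xi_\nu(x)$ gives $h\in\partial P_\nu(x)$, with $\|h\|_\infty\le S+S(2+\sqrt S)<M/2$. Put
$$
\mu_s=\begin{cases}M/2-h_s&\text{if }|y_s|\le S^2,\\ 0&\text{if }y_s>S^2,\\ M&\text{if }y_s<-S^2.\end{cases}
$$
Then $((x,\rho),\mu)$ satisfies the optimality conditions of (2).

(c) By the triangle inequality and (3),
$$
e(x)=\sum_\nu P_\nu(x_\nu)+\tfrac M2\Big\|\sum_\nu x_\nu\Big\|_1\ge\sum_\nu\Phi_\nu(\xi_\nu)+S\Big\|\sum_\nu A_\nu(\xi_\nu)\Big\|_1\ge\tfrac1{12}.\qquad\square
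$$

From now on, a round consists of one value and subgradient query to each $\Phi_\nu$.

### 3.2 A tentative chain

This subsection is motivation and is not used in the proofs.

Suppose that node $j$ has input $u$ and output $o$. When it receives a hidden unit vector $a_j$, called a *key*, it should be forced to pass on $a_{j+1}$. We would like it to reveal $a_{j+1}$ only after a puzzle that costs $\Omega(S)$ queries.

The constraint $\langle a_{j+1},o\rangle\ge\langle a_j,u\rangle-w$ loses only $w$ per link. However, a small multiple of $a_j$ already exposes it, so it is hard to protect. The constraint $\langle a_{j+1},o\rangle\ge3\langle a_j,u\rangle-2$ is easy to protect. However, it triples any shortfall, so at polynomial accuracy the chain has only logarithmic length.

We keep the second constraint but replace $2$ by $2m$, where $m$ is the activity level of the node, called its *mass*. Another node, the *guard*, prevents $m$ from exceeding the received signal by much, which removes the amplification. The guard's constraint must be hidden too. We therefore place the slow node in a pool of $K$ *workers*, and let the guard see their masses only through the coupons.

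## 4. Randomized Allocation Methods

### 4.1 Construction

For a small absolute constant $c_0>0$, put
$$
d=\lfloor S/2\rfloor,\quad \tau=\lfloor d/4\rfloor,\quad k=\lfloor c_0(S/\ln S)^{1/3}\rfloor,\quad w=\frac1{26k},\quad n=\lceil40w^{-2}\ln S\rceil .
$$
The resources consist of blocks $U_1,\dots,U_{k+1}$, $V_1,\dots,V_k$ and $C_1,\dots,C_k$ of dimension $n$, one block $Z$ of dimension $d$, and $k$ mass coordinates. They fit in $\mathbb R^S$ when $c_0$ is small, and any remaining coordinates are unused.

Each *stage* $j\le k$ has one guard and $K$ workers. There is also a sink, so $N\le S^4$.

| Node | Variable | Usage |
|---|---|---|
| guard $j$ | $(u,r,c)$ | $u-[j=1]a_1$ in $U_j$, $-r$ in $V_j$, $-c$ in $C_j$, $-1$ in mass $j$ |
| worker $(j,i)$ | $(m,r,o,z)$ | $m$ in mass $j$, $mc_i$ in $C_j$, $r$ in $V_j$, $-o$ in $U_{j+1}$, $z$ in $Z$ |
| sink | $(u,z)$ | $u$ in $U_{k+1}$, $z$ in $Z$ |

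The unit vector $a_1$ is public. The following hidden data are drawn independently:

- keys $a_2,\dots,a_{k+1},b_1,\dots,b_k$, which are random sign vectors in $\mathbb R^n$;
- uniform indices $i_j\in\{1,\dots,K\}$;
- uniform vectors $s_j\in\{\pm1\}^d$.

Worker $(j,i_j)$ is called *selected*, and the other workers are *ordinary*.

Each cost is the maximum of an ordered list. The list begins with $0$ and a public *wall* $W$, and the subgradient returned is that of the first maximal entry.

- The sink has $W=|u|-1$ and no further entry.
- Guard $j$ has $W=\max\{|u|,|r|,|c|\}-1$, followed by
$$
\tfrac16\big(\langle a_j,u\rangle-3\langle b_j,r\rangle+2\langle c_{i_j},c\rangle\big)-w .
$$
- Every worker has $W=\max\{|r|,|o|,\|z\|_\infty\}-m$.
- An ordinary worker of stage $j$ continues with $\langle b_j,r\rangle-wm$ and then $-\langle a_{j+1},o\rangle-wm$.
- The selected worker, with $\psi=3\langle b_j,r\rangle-2m$, continues with the *puzzle entries* $\frac12(\psi-s_{jl}z_l)$, $l=1,\dots,d$, and then $\frac14(\psi-\langle a_{j+1},o\rangle-wm)$.

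Properties (N1) and (N2) are immediate. For (N3), give guard $j$ the point $(a_j,b_j,c_{i_j})$ and its selected worker the point $(1,b_j,a_{j+1},s_j)$. Give ordinary workers zero, and the sink $(a_{k+1},-\sum_js_j)$.

### 4.2 Lower bound

We first show that an accurate output must contain the last key.

**Lemma 4.1.** If the output of the sink satisfies $\langle a_{k+1},u\rangle\le w|u|$, then $e(x)\ge1/12$.

*Proof.* Let $\pi$ equal $a_j$ on $U_j$, $3b_j$ on $V_j$, $-2c_{i_j}$ on $C_j$, $-6w$ on each mass, and zero elsewhere. For workers we have $-m\le W\le\Phi$. The priced usage $\pi^\top A$ is then at most
$$
\begin{array}{ll}
6\Phi+12w-[j=1]&\text{for guard }j,\\
4\Phi-5wm\le5\Phi&\text{for a selected worker},\\
4\Phi+2w(|m|-m)\le5\Phi&\text{for an ordinary worker},\\
\Phi+w&\text{for the sink}.
\end{array}
$$
The third line uses the first property in Lemma 2.5. Since $12kw+w\le\frac12$, summing gives (3). $\square$

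**Lemma 4.2.** For any deterministic method using $k\tau$ rounds, the hypothesis of Lemma 4.1 holds with probability at least $9/10$ over the hidden data.

*Proof.* Split the rounds into $k$ *periods* of length $\tau$. We simulate the method against truncated costs $\tilde\Phi$. In period $j$, the lists of stages $h>j$ are cut after $W$, and the workers of stage $j$ lose their last entry.

Up to the end of period $j$, the simulation depends only on $(a_h,b_h,i_h,s_h)_{h\le j}$. Its output is independent of $a_{k+1}$. Consider two events for the simulation.

- **(G1)** At each query in period $j$, every inner product with a key $a_h$ or $b_h$, $h>j$, in the queried list is at most $w$ times the norm of the corresponding block, in absolute value. Each guard $h>j$ has $\langle c_{i_h},c\rangle\le w|c|$. The output of the sink has $\langle a_{k+1},u\rangle\le w|u|$.
- **(G2)** Each query to worker $(j,i_j)$ in period $j$ has $s_{jl}z_l\le0$ for some $l$.

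There are at most $S^6$ queries. By independence and Lemmas 2.4 and 2.5, (G1) fails with probability $O(S^{-14})+k^2\tau n/K=o(1)$.

For (G2), condition on all hidden data except $s_j$. At a query $z$, scan the coordinates in order of decreasing $|z_l|$, breaking ties by index. Reveal the signs $s_{jl}$ until one has $s_{jl}z_l\le0$. This scan determines the largest puzzle entry and the first index attaining it, and hence the simulated reply.

Each newly revealed sign stops its scan with conditional probability at least $1/2$. If (G2) fails in period $j$, then all $d$ signs have been revealed, and at most $\tau\le d/4$ of them stopped a scan when first revealed. By Hoeffding's inequality, this has probability at most $\mathrm e^{-d/8}$. Thus (G1) and (G2) hold together with probability $1-o(1)$.

On these events, no deleted entry exceeds $\tilde\Phi$ at a simulated query. For guards and ordinary workers, (G1) bounds the deleted entries by $wW\le\tilde\Phi$.

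Now consider the selected worker of stage $h$, and write $\omega=W+m\ge0$. Before period $h$, both $\psi/2$ and the puzzle entries are at most
$$
\tfrac12\big((1+3w)\omega-2m\big)\le W .
$$
During period $h$, (G2) gives $\psi/2\le\tilde\Phi$. In both cases the last entry is at most $\frac14(2\tilde\Phi+wW)\le\tilde\Phi$.

Deleted entries come last in their lists, so the true and simulated replies agree. By induction on the rounds, the true and simulated runs coincide, and (G1) gives the claim. $\square$

We can now state the first main result.

**Theorem 4.3.** There is an absolute constant $c>0$ such that the following holds for all large $S$. For every randomized allocation method using at most
$$
c\,S^{4/3}/(\ln S)^{1/3}
$$
rounds, there is an instance satisfying Assumption 2.1 on which $e(x)\ge1/12$ with probability at least $9/10$. The instance has $N\le S^4$, $M=S^2$, $X_i=[-S^2,S^2]^S$, $g_i(x_i)=x_i$ and $\mu^\star=\frac M2\mathbf 1$.

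*Proof.* Pad the method to $k\tau$ rounds. For each seed, Lemmas 4.1 and 4.2 give failure with probability at least $9/10$ over a finite family of instances. Averaging over the seed yields one instance with the stated property. $\square$

## 5. Deterministic Allocation Methods

In Section 4, each stage has private key blocks, and its coupons need dimension about $k^2$. Against a deterministic method, we can put all keys in one block and give the coupons a much smaller price. To do so, we build the costs while the method runs.

### 5.1 Construction

For a small absolute constant $c_0>0$, put
$$
d=\lfloor S/3\rfloor,\qquad \sigma=\sqrt{40\ln S/d},\qquad\beta=4\sigma,\qquad\tau=\lfloor\sigma^{-2}\rfloor,
$$
$$
k=\lfloor c_0(S/\ln S)^{2/3}\rfloor,\qquad\eta=\frac1{20k},\qquad w=\frac\eta{8\beta},\qquad n=\lceil40w^{-2}\ln S\rceil .
$$
Since $n=O(k^2\ln^2S/S)$, we can choose $c_0$ so that
$$
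24\sqrt k\,\sigma^2\le\eta/2,\qquad 2d+k(n+1)\le S. \tag{4}
$$
The resources are two blocks $U,Z$ of dimension $d$, coupon blocks $C_1,\dots,C_k$ of dimension $n$, and $k$ masses. Again, each stage has one guard and $K$ workers.

| Node | Variable | Usage |
|---|---|---|
| guard $j$ | $(u,c)$ | $u-[j=1]a_1$ in $U$, $-c$ in $C_j$, $-1$ in mass $j$ |
| worker $(j,i)$ | $(m,u,z)$ | $m$ in mass $j$, $mc_i$ in $C_j$, $u$ in $U$, $z$ in $Z$ |
| sink | $(u,z)$ | $u$ in $U$, $z$ in $Z$ |

For guards and the sink, we append a coordinate $m=1$ to each query. Their affine functions then become linear functions of the extended variable.

There are $k$ periods of $\tau$ rounds. We regard the output of the method as its query in the last round.

**Keys.** The unit vector $a_1$ is public. At the start of period $j$, we draw $a_j$ (if $j>1$) and $b_j$. After the last round, we draw $a_{k+1}$. Each is a random sign vector in the orthogonal complement of the earlier keys.

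An index $i_j$ is also chosen at the start of period $j$, by a rule given in Section 5.2. Put
$$
\kappa_j=\sum_{h\le j}\big(a_h+(1+\beta)b_h\big)\quad(j\le k),\qquad\kappa_{k+1}=\kappa_k+a_{k+1}.
$$
For $j\le k+1$, define at each node
$$
\Lambda_j(\xi)=\langle\kappa_j,u\rangle+
\begin{cases}
\beta\langle c_{i_h},c\rangle&\text{for guard }h\le j,\\
-\beta m&\text{for worker }(h,i_h),\ h\le j,\\
0&\text{otherwise.}
\end{cases}
$$

**Puzzles.** In round $l$ of period $j$, we first see the query to worker $(j,i_j)$. We then draw a random sign vector $v_{jl}\in\mathbb R^d$ orthogonal to $v_{j1},\dots,v_{j,l-1}$ and to the $z$-parts of this worker's first $l$ queries in the period. Define
$$
\chi_{jl}(\xi)=\tfrac12\big(\Lambda_j(\xi)-2\eta m-\langle v_{jl},z\rangle\big).
$$
All keys and puzzle vectors are drawn from subspaces of dimension at least $d/2$.

**Walls.** Put $\hat\xi=(u/\beta,c/2)$ for a guard, and $\hat\xi=(u/\beta,z/2)$ for the other nodes. In the space of $\hat\xi$, fix a polytope $\mathcal B$ lying between the centered balls of radii $\frac12$ and $1$.

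The *wall functionals* of period $j$ are the maps
$$
\xi\mapsto\langle(e,e'),\hat\xi\rangle-m,\qquad(e,e')\in\mathcal B,
$$
where $e$ is orthogonal to $a_1,b_1,\dots,a_j,b_j$, and $e'=0$ unless the node belongs to a stage $h>j$. They form a polytope that shrinks as $j$ grows.

Write their maximum as $W_j=\omega_j-m$, so that $\omega_j\ge0$. Let $Q_j$ project onto the orthogonal complement of the keys just listed. Then
$$
|Q_ju|\le2\beta\,\omega_j,\qquad\text{and }|c|\le4\omega_j\text{ or }|z|\le4\omega_j\text{ at guards or workers of stages }h>j. \tag{5}
$$

### 5.2 Resisting oracle

Fix a node, and let $\xi_t$ be its query in round $t$, which lies in period $j$. Put $\lambda_t=\Lambda_j-\eta m$, with one exception: for worker $(j,i_j)$ in round $l$ of period $j$, put $\lambda_t=\chi_{jl}$.

Let $\mathcal L_t$ be the convex hull of $0$, $\lambda_t$ and the wall functionals of period $j$. The pointwise maximum over $\mathcal L_t$ is
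$$
H_t=\max\{0,\lambda_t,W_j\}.
$$
Let $p_s\ge0$ be the value returned in an earlier round $s$. Choose
$$
\ell_t\in\operatorname{argmax}\{\ell(\xi_t):\ \ell\in\mathcal L_t,\ \ell(\xi_s)\le p_s\text{ for all }s<t\}. \tag{6}
$$
This linear program is feasible because $0\in\mathcal L_t$. We return the value $p_t=\max\{0,\ell_1(\xi_t),\dots,\ell_t(\xi_t)\}$ and the gradient of the first maximal entry.

By linear programming duality, there are $\theta_s\ge0$ such that
$$
\ell_t(\xi_t)=H_t(\xi_t')+\sum_{s<t}\theta_sp_s,\qquad \xi_t':=\xi_t-\sum_{s<t}\theta_s\xi_s. \tag{7}
$$
Fix such a choice in round $t$, and call $\xi'_t$ the *fresh part* of the query.

It remains to specify $i_j$. Choose it so that $\langle c_{i_j},c\rangle\le w|c|$ at the fresh parts of all queries to guard $j$ before period $j$. This is possible by Lemma 2.5, because there are at most $S^2$ such queries and each excludes fewer than $n\le S$ indices.

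After the run, define the cost of the node as $\Phi=\max\{0,\ell_1,\dots,\ell_{k\tau}\}$, with the same tie-breaking rule. Properties (N1) and (N2) hold.

**Lemma 5.1.**

(a) The cost $\Phi$ reproduces all replies.

(b) In period $j$, we have $p_t\ge W_j(\xi_t)\ge-m_t$.

(c) Let $\ell$ be linear and $C\ge0$. If $\ell(\xi_s)\le Cp_s$ for all $s<t$ and $\ell(\xi_t')\le CH_t(\xi'_t)$, then $\ell(\xi_t)\le Cp_t$.

*Proof.* Part (a) follows from the constraints in (6). For (b), the wall polytopes are nested, so by induction every current wall functional is feasible in (6). For (c), use (7):
$$
\ell(\xi_t)=\ell(\xi_t')+\sum_{s<t}\theta_s\ell(\xi_s)\le C\ell_t(\xi_t)\le Cp_t.\qquad\square
$$

### 5.3 Lower bound

Write each $\ell_t$ as a convex combination of $0$, $\lambda_t$ and one wall functional, with coefficients $(e,e')$. We require the following for every node and every round $t$, where $j$ denotes the period of $t$.

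- **(E1)** For $j<h\le k+1$, we have $\langle\kappa_h-\kappa_j,u\rangle\le\frac\eta2\omega_j$ at both $\xi_t$ and $\xi'_t$.
- **(E2)** At a worker of stage $h>j$, we have $-\langle v_{hl},z_t\rangle\le\beta\omega_j(\xi_t)$ for all $l$.
- **(E3)** Every key $a$ has $|\langle e,a\rangle|\le\sigma$. At a worker of stage $h>j$, also $\langle e',\sum_lv_{hl}\rangle\le1$.

Keys drawn by period $j$ are orthogonal to $e$. Every other inequality compares a vector fixed in round $t$ with vectors drawn later, so Lemma 2.4 applies with $r=d/2$ and threshold $\sigma$.

For (E1), the coefficients of $\kappa_h-\kappa_j$ have norm at most $3\sqrt k$. The lemma gives the bound $3\sqrt k\,\sigma|Q_ju|$, which is at most $\frac\eta2\omega_j$ by (4) and (5). For (E2), use $\sigma|z|\le\beta\omega_j$. For (E3), use $\sigma\sqrt\tau\le1$.

There are $O(S^7)$ inequalities, and each fails with probability at most $S^{-10}$. Hence some outcome of the draws satisfies (E1)–(E3). We fix such an outcome.

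**Lemma 5.2.** Property (N3) holds.

*Proof.* Give guard $h$ the point $(a_h-b_h,c_{i_h})$, and worker $(h,i_h)$ the point $(1,\,b_h-a_{h+1},\,\sum_lv_{hl})$. Give ordinary workers zero, and the sink $(a_{k+1},-\sum_{h,l}v_{hl})$. These usages sum to zero and have entries in $[-S^2,S^2]$.

We check that every $\ell_t$ is nonpositive at these points. This is trivial for ordinary workers. At the other nodes $m=1$, and by (E3) the wall functional in $\ell_t$ is at most
$$
2\sigma/\beta+\tfrac12-1=0 .
$$
The keys are orthonormal, so $\Lambda_j$ vanishes at these points, except at worker $(j,i_j)$, where it equals $1$. At that worker, $\chi_{jl}$ equals $\frac12(1-2\eta-1)<0$. Hence $\lambda_t\le0$ in every case. $\square$

The next lemma shows that the final prices are bounded by the costs at every queried point.

**Lemma 5.3.** For every node and every round $t$,
$$
\Lambda_{k+1}(\xi_t)-3\eta m_t\le3p_t. \tag{8}
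$$

*Proof.* First take a node that is not a selected worker. In period $j$, the fresh part satisfies
$$
\Lambda_{k+1}(\xi'_t)-\Lambda_j(\xi_t')\le\eta\,\omega_j(\xi'_t).
$$
Indeed, the key term is at most $\frac\eta2\omega_j$ by (E1). For a guard of a later stage, the coupon term is at most $\beta w|c|\le\frac\eta2\omega_j$, by the choice of its index and (5). Therefore
$$
\Lambda_{k+1}(\xi_t')-2\eta m_t'\le\lambda_t(\xi'_t)+\eta W_j(\xi'_t)\le(1+\eta)H_t(\xi'_t). \tag{9}
$$
Induction with Lemma 5.1(c) gives $\Lambda_{k+1}(\xi_t)-2\eta m_t\le(1+\eta)p_t$. Adding $-\eta m_t\le\eta p_t$ proves (8).

Now take worker $(h,i_h)$.

*Before period $h$.* The same argument gives
$$
\langle\kappa_{h'},u_t\rangle-2\eta m_t\le(1+\eta)p_t\qquad\text{for }h'\in\{h,k+1\}.
$$
Taking $h'=k+1$ and adding $-(\beta+\eta)m_t\le(\beta+\eta)p_t$ proves (8). Taking $h'=h$ and using (E2) gives, for every $l$ and every round $t$ in a period $j<h$,
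$$
2\chi_{hl}(\xi_t)\le(1+\eta)p_t+\beta W_j(\xi_t)\le2p_t. \tag{10}
$$

*During period $h$.* We show by induction on $l$ that $\chi_{hl}$ is feasible in (6) in round $l$ of the period. The constraints from earlier periods hold by (10). At the query of a round $l'<l$ of this period, both $v_{hl}$ and $v_{hl'}$ are orthogonal to $z$. So $\chi_{hl}$ agrees there with $\chi_{hl'}$, which is at most the returned value by the induction hypothesis.

Feasibility and $v_{hl}\perp z_t$ now give $\Lambda_h(\xi_t)-2\eta m_t\le2p_t$. By (E1) at $\xi_t$,
$$
\Lambda_{k+1}(\xi_t)-3\eta m_t\le2p_t+\eta W_h(\xi_t)\le3p_t .
$$

*After period $h$.* Inequality (9) holds again, by (E1). Since $-m'_t\le H_t(\xi'_t)$, it implies
$$
\Lambda_{k+1}(\xi'_t)-3\eta m_t'\le3H_t(\xi_t').
$$
Lemma 5.1(c) then continues the induction for (8). $\square$

We can now state the second main result.

**Theorem 5.4.** There is an absolute constant $c>0$ such that the following holds for all large $S$. For every deterministic allocation method using at most
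$$
c\,(S/\ln S)^{5/3}
$$
rounds, there is an instance satisfying Assumption 2.1 on which $e(x)\ge1/12$. The instance has the parameters listed in Theorem 4.3 and can be written as a linear program with polynomially many variables and constraints.

*Proof.* Pad the method to $k\tau-1$ rounds and build the instance above. By Lemmas 3.1, 5.1 and 5.2, it is a valid instance on which the method produces the constructed run. Each $\Phi_\nu$ has at most $k\tau+1$ affine pieces, which gives the linear programming form.

Let $\pi$ equal $\kappa_{k+1}$ on $U$, $-\beta c_{i_j}$ on $C_j$, $-4\eta$ on each mass, and zero elsewhere. Then $\|\pi\|_\infty\le3\sqrt k\le S$. Apply (8) in the last round, whose query is the output. The priced usage $\pi^\top A$ is at most
$$
\begin{array}{ll}
3\Phi+7\eta-[j=1]&\text{for guard }j,\\
3\Phi-\eta m\le4\Phi&\text{for a selected worker},\\
3\Phi+\eta(|m|-m)\le4\Phi&\text{for an ordinary worker},\\
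3\Phi+3\eta&\text{for the sink}.
\end{array}
$$
The third line uses $\beta|\langle c_{i_j},c_i\rangle|\le\beta w\le\eta$. Since $7k\eta+3\eta\le\frac12$, summing gives (3), and Lemma 3.1(c) completes the proof. $\square$

**Remark 5.5.** On the instances of both theorems, Proposition 2.3 gives error below $1/12$ after $O(S\log S)$ price rounds. The theorems also exclude any guarantee of the form
$$
e(x)\le\operatorname{poly}(N,S,M,R)\,\exp(-t/S^\gamma)
$$
after $t$ allocation rounds. They do so for $\gamma<5/3$ in the deterministic case, and for $\gamma<4/3$ when the guarantee is in expectation.

## 6. Conclusions

This paper has shown that coordination by allocations needs polynomially more rounds than coordination by prices. The gap is caused by the local problem (2), so it cannot be removed by a better update, a denser graph, or randomization. It persists when the optimal multiplier is known and only the primal solution is missing.

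The bounds are not known to be tight. The exponent of $S$ lies between $4/3$ and $2$ for randomized methods, and between $5/3$ and $2$ for deterministic ones. The hard instances use polynomially many more nodes than resources. The results do not cover methods whose nodes solve other local problems, such as priced or proximal ones.
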